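# A SHORT PROOF OF RECHTSCHAFFEN'S CONVERGENCE THEOREM FOR THE EMPIRIC PROCESS

Claude

*Autonomous unpublished manuscript*

**Introduction.** This note gives a short proof of the main theorem of Rechtschaffen ([12], Theorem 1.4). Let $X_i$ be independent, with possibly different distributions. Suppose that the covariances (N2) below converge, that the average distribution function is uniformly within $o(n^{-1/2})$ of a distribution function $F$, and that the $F(X_i)$ are almost surely distinct points of $(0,1)$. The theorem says that the empirical, smoothed empirical and empiric (quantile) processes then have a common continuous Gaussian limit in distribution.

The difficulty lies in Theorems 1.2 and 1.3 of [12], whose proofs are omitted there. Both are proved here by one argument, without the condition on the ratio of jumps imposed in the discrete case. The idea is to follow the distance from the empirical process to its running minimum or maximum. Deleting an observation moves that distance in a known direction, and this fact, with the fundamental theorem of calculus, gives tightness. No chaining, symmetrization, martingale or quoted maximal inequality is used.

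**1. Theoretical preliminaries.** Let $C$ be the space of continuous functions on $[0,1]$ with the supremum norm $\|\cdot\|$. Let $D$ be the space of right-continuous functions with left limits, with the Skorohod topology. Write $w(x,\delta)=\sup_{|s-t|\le\delta}|x(s)-x(t)|$. We use the standard convergence criterion ([2], Theorems 6.1, 8.1, 8.2, 15.1 and 15.5).

THEOREM 1.1. *Let $Y_n$ be random elements of $D$ whose finite-dimensional distributions converge, and suppose that*

$$\lim_{\delta\to0}\limsup_n P[w(Y_n,\delta)>\varepsilon]=0\qquad\text{for every }\varepsilon>0. \tag{1}$$

*Then some random element $Y$ of $C$ has the limiting finite-dimensional distributions, and $Y_n\to_{\mathscr D}Y$ in $D$. If the $Y_n$ are continuous, the convergence also holds in $C$.*

Write $Y_n\approx Y_n'$ when $\|Y_n-Y_n'\|\to_p0$. Since $w(x,\delta)\le w(y,\delta)+2\|x-y\|$, both hypotheses of Theorem 1.1 then pass from $Y_n$ to $Y_n'$, with the same limit. Since $w$ increases with $\delta$, (1) also gives $w(Y_n,\delta_n)\to_p0$ whenever $\delta_n\to_p0$.

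The only other limit theorem needed is Lindeberg's. Row sums of independent random vectors converge to a normal law if their means and covariances converge and the summands are bounded by constants tending to zero.

The limit theorems below are not claimed as new; see Koul [6] and Shorack [14], [15]. The contribution is the proof of (1), for which three methods are in use.

- The classical method computes fourth moments of increments, applies chaining or a fluctuation inequality, and treats the smallest scales separately ([2], [14], [16]).
- The shortest method known to us is symmetrization, as in Marcus and Zinn [8]. It introduces an independent copy of the sample and random signs, and applies Lévy's inequality conditionally on the data. It then estimates moments of the signed sum and of the number of its terms.
- One can compare the sample with an identically distributed or a Poisson one, as in Bretagnolle [3] and Le Cam [7], and then treat that case. For identically distributed samples, Marckert [9] gives a simple proof starting from Donsker's invariance principle.

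Each method rests on a maximal inequality or invariance principle that needs its own proof. Here Lemma 3.1 replaces both that result and the reduction to it. It estimates the maximum directly, and the only moment inequality it uses is $EQ\le(EQ^3)^{1/3}$.

The ingredients of the lemma have precedents. The process $Q$ is the workload of a queue, and taking powers in its recursion is the method of Kingman [5]. The closest arguments are those of Matuła [10] and Shao [13], who combine a recursion for the maximum with negative association. Step (4) is a one-sided form of Mecke's formula [11], obtained by leaving out one variable as in Chen [4]. We have not found this proof of (1) in the literature. The randomization (N7) is standard [16], and the inversion in Theorem 3.2 and the use of Anderson's inequality in Theorem 3.3 follow [12].

**2. Notation.** Let $X_1,\dots,X_n$ be independent real random variables with distribution functions $F_1,\dots,F_n$, all of which may depend on $n$. Put $\bar F_n=n^{-1}\sum_iF_i$, and let $J_n\ge0$ be the largest jump of $\bar F_n$. Let

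(N1) $$b_{n,i}(t)=P[\bar F_n(X_i)\le t],$$

(N2) $$h_n(s,t)=\frac1n\sum_{i=1}^n b_{n,i}(s)(1-b_{n,i}(t)),\qquad 0\le s\le t\le1,$$

(N3) $$\hat L_n(t)=n^{1/2}\Big(\frac1n\sum_{i=1}^nI[\bar F_n(X_i)\le t]-t\Big).$$

Given a distribution function $F$, let $\hat F_n$ be the empirical distribution function of $F(X_1),\dots,F(X_n)$. When these are distinct points of $(0,1)$, list them as $y_1<\dots<y_n$ and put $y_0=0$, $y_{n+1}=1$. Let $\tilde F_n$ be the polygon through the points $(y_i,i/(n+1))$, $0\le i\le n+1$, and let $F_n^*$ be its inverse. The empirical, smoothed empirical and empiric processes are

(N4) $$L_n(t)=n^{1/2}(\hat F_n(t)-t),$$

(N5) $$\tilde L_n(t)=n^{1/2}(\tilde F_n(t)-t),$$

(N6) $$L_n^*(t)=n^{1/2}(F_n^*(t)-t).$$

To deal with atoms, take independent uniform variables $\xi_i$ on $(0,1)$, independent of the sample, and let

(N7) $$V_i=\bar F_n(X_i-)+\xi_i\big(\bar F_n(X_i)-\bar F_n(X_i-)\big),$$

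(N8) $$S(t)=\sum_{i=1}^nI[V_i\le t]-nt,\qquad R_n=n^{-1/2}S.$$

Then $V_i\le\bar F_n(X_i)\le V_i+J_n$, and

$$\sum_{i=1}^nP[V_i\le t]=nt,\qquad 0\le t\le1. \tag{2}$$

To see (2), note that the average of the laws of the $V_i$ is the law of the variable $V$ obtained by applying (N7) to an $X$ with distribution function $\bar F_n$. Take $X=\inf\{x:\bar F_n(x)\ge U\}$ with $U$ uniform, so that $\bar F_n(X-)\le U\le\bar F_n(X)$. Then $V=U$ unless $X$ is an atom. Given that $X$ equals an atom $x$, both $U$ and $V$ are uniform on $(\bar F_n(x-),\bar F_n(x))$. Hence $V$ is uniform.

By (2), the independent variables $V_i$ have no atoms. We discard a null set and take them to be distinct points of $(0,1)$.

**3. Main theorems.** The first lemma uses only (2) and the independence of the $V_i$.

LEMMA 3.1. *Let $0\le a<b\le1$ with $\mu=n(b-a)\ge1$, let $\sigma=\pm1$, and put*

$$Q(t)=\sup_{a\le s\le t}\sigma\big(S(t)-S(s)\big),\qquad a\le t\le b.$$

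*Then $EQ(b)^3\le8\mu^{3/2}$.*

PROOF. We have $Q(a)=0$ and $0\le Q\le n$. If $(u,t]$ contains no $V_i$, then $Q(t)=(Q(u)-\sigma n(t-u))^+$. At a point $V_i\in(a,b]$ we have $Q(V_i)=(Q(V_i-)+\sigma)^+$. Put $\varphi(x)=(x^+)^3$ and $\Delta(x)=\varphi(x+\sigma)-\varphi(x)$. Adding the jumps of $\varphi(Q)$ to the integral of its derivative gives

$$Q(t)^3=\sum_{a<V_i\le t}\Delta(Q(V_i-))-\sigma n\int_a^t\varphi'(Q(s))\,ds. \tag{3}$$

Define $Q_i$ in the same way as $Q$, but with the term $I[V_i\le t]$ deleted from $S(t)$. Then $Q_i$ is independent of $V_i$. It agrees with $Q$ before $V_i$ and is continuous at $V_i$, so $Q(V_i-)=Q_i(V_i)$.

Deletion can only lower the increments of $S$. Thus for $\sigma=1$ we have $Q_i\le Q$, and $\Delta$ is nondecreasing because $\varphi$ is convex. For $\sigma=-1$ we have $Q_i\ge Q$, and $\Delta$ is nonincreasing. In both cases $\Delta(Q_i)\le\Delta(Q)$. By independence and (2),

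$$E\sum_{a<V_i\le t}\Delta(Q(V_i-))=\sum_{i=1}^n\int_a^tE\Delta(Q_i(s))\,P[V_i\in ds]\le n\int_a^tE\Delta(Q(s))\,ds. \tag{4}$$

For $x\ge0$, Taylor's formula gives

$$\Delta(x)-\sigma\varphi'(x)=6\int_0^1(1-u)(x+\sigma u)^+\,du\le3x+1.$$

Taking expectations in (3), we therefore obtain

$$EQ(t)^3\le n\int_a^t\big(3EQ(s)+1\big)\,ds.$$

Let $c=\sup_{a\le t\le b}(EQ(t)^3)^{1/3}$. Since $EQ(s)\le c$, we have $c^3\le\mu(3c+1)$. So either $c\le1$ or $c^2\le4\mu$, and in both cases $c\le2\mu^{1/2}$. ∎

COROLLARY 3.1. *For integers $1\le m\le n$ and all $\varepsilon>0$,*

$$P[w(R_n,1/m)>3\varepsilon]\le16\,\varepsilon^{-3}m^{-1/2}.$$

*In particular, $R_n$ satisfies* (1).

PROOF. Divide $[0,1]$ into $m$ closed intervals of length $1/m$. Suppose that on each of them $R_n$ stays within $\varepsilon$ of its value at the right endpoint. Two points at distance at most $1/m$ lie in the same or adjacent intervals, so $w(R_n,1/m)\le3\varepsilon$. By Markov's inequality and Lemma 3.1, applied to each interval and each sign, the supposition fails with probability at most

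$$2m\cdot\frac{8(n/m)^{3/2}}{(\varepsilon n^{1/2})^3}=16\,\varepsilon^{-3}m^{-1/2}.\qquad∎$$

The next lemma both removes the randomization and replaces $\bar F_n$ by $F$.

LEMMA 3.2. *For each $n$, let $H_n$ be the empirical distribution function of random points $T_1,\dots,T_n$ of $[0,1]$ with $|T_i-V_i|\le\eta_n$, where $\eta_n=o(n^{-1/2})$ is nonrandom. Then $n^{1/2}(H_n(t)-t)\approx R_n(t)$.*

PROOF. Put $t'=\max(t-\eta_n,0)$ and $t''=\min(t+\eta_n,1)$. Then $I[V_i\le t']\le I[T_i\le t]\le I[V_i\le t'']$. Summing over $i$ gives

$$R_n(t')-n^{1/2}\eta_n\le n^{1/2}(H_n(t)-t)\le R_n(t'')+n^{1/2}\eta_n.$$

The uniform distance between the two processes is thus at most $w(R_n,\eta_n)+n^{1/2}\eta_n$. This tends to zero in probability by Corollary 3.1. ∎

We now state the hypotheses.

ASSUMPTION A′. The limit $h(s,t)=\lim_nh_n(s,t)$ exists for all $0\le s\le t\le1$, and $n^{1/2}J_n\to0$.

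ASSUMPTION B. The distribution function $F$ satisfies $n^{1/2}\sup_x|\bar F_n(x)-F(x)|\to0$, and $F(X_1),\dots,F(X_n)$ are almost surely distinct points of $(0,1)$.

Assumption B is that of [12]. Assumption A of [12] requires that $h$ exist and that the $X_i$ be either continuous, or discrete with $P[X_i=X_j]=0$ for $i\ne j$ and a bounded ratio of the largest to the smallest jump of $\bar F_n$. In the first case $J_n=0$. In the second, independence shows that no two $F_i$ share an atom, so $J_n\le1/n$. Hence A implies A′, and the next theorem contains Theorems 1.2 and 1.3 of [12].

THEOREM 3.1. *Under Assumption* A′ *there is a centered Gaussian process $Z$ with continuous paths and $EZ(s)Z(t)=h(s,t)$ for $s\le t$, and $\hat L_n\to_{\mathscr D}Z$ in $D$.*

PROOF. Lemma 3.2 with $T_i=\bar F_n(X_i)$ and $\eta_n=J_n$ gives $\hat L_n\approx R_n$, so $\hat L_n$ satisfies (1). From (2) and $V_i\le\bar F_n(X_i)\le V_i+J_n$ we get

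$$t-J_n\le\frac1n\sum_{i=1}^nb_{n,i}(t)\le t,$$

so $E\hat L_n(t)\to0$. The covariance function of $\hat L_n$ is $h_n$, and $\hat L_n$ is a sum of $n$ independent processes bounded by $n^{-1/2}$. By Lindeberg's theorem, its finite-dimensional distributions converge to centered normal laws with covariance $h$. Theorem 1.1 now gives both the existence of $Z$ and the convergence. ∎

The main theorem follows.

THEOREM 3.2. *Under Assumptions* A′ *and* B,

$$L_n\to_{\mathscr D}Z\ \text{ in }D,\qquad \tilde L_n\to_{\mathscr D}Z\ \text{ in }C,\qquad L_n^*\to_{\mathscr D}Z\ \text{ in }C.$$

*Moreover, $\hat L_n\approx L_n\approx\tilde L_n\approx-L_n^*$.*

PROOF. Lemma 3.2 with $T_i=F(X_i)$ and $\eta_n=J_n+\sup_x|\bar F_n(x)-F(x)|$ gives $L_n\approx R_n\approx\hat L_n$.

On $[y_i,y_{i+1})$, both $\hat F_n=i/n$ and $\tilde F_n$ lie between $i/(n+1)$ and $(i+1)/(n+1)$, and at $t=1$ they agree. Hence $\|L_n-\tilde L_n\|\le n^{-1/2}$. So $L_n$ and $\tilde L_n$ inherit the hypotheses of Theorem 1.1 from $\hat L_n$, and they converge to $Z$ in $D$ and $C$ respectively. In particular, $\delta_n=n^{-1/2}\|\tilde L_n\|\to_p0$.

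Given $t$, put $u=F_n^*(t)$. Then $L_n^*(t)=n^{1/2}(u-t)=-\tilde L_n(u)$, so $|u-t|\le\delta_n$. Therefore

$$\|L_n^*+\tilde L_n\|\le w(\tilde L_n,\delta_n)\to_p0.$$

Thus $L_n^*\to_{\mathscr D}-Z$ in $C$, and $-Z$ has the same law as $Z$. ∎

For completeness we also derive the comparison with the Brownian bridge $W^0$ ([12], Theorem 1.5). As in [12], it rests on Anderson's inequality [1]: if $Y$ and $Y'$ are centered Gaussian vectors and $\operatorname{Cov}Y'-\operatorname{Cov}Y$ is nonnegative definite, then $P[Y\in K]\ge P[Y'\in K]$ for every closed convex set $K=-K$.

THEOREM 3.3. *Under Assumption* A′, *$P[\|Z\|\le\alpha]\ge P[\|W^0\|\le\alpha]$ for every $\alpha\ge0$.*

PROOF. Fix points $t_1,\dots,t_k$ of $[0,1]$ and real numbers $c_1,\dots,c_k$. Put $g=\sum_jc_jI_{[0,t_j]}$ and $\bar g=\int_0^1g$. By independence and (2),

$$E\Big(\sum_jc_jR_n(t_j)\Big)^2=\frac1n\sum_i\operatorname{Var}g(V_i)\le\frac1n\sum_iE(g(V_i)-\bar g)^2=\int_0^1(g-\bar g)^2.$$

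The last expression equals $E(\sum_jc_jW^0(t_j))^2$. The finite-dimensional distributions of $R_n$ converge to those of $Z$, so by Fatou's lemma the same bound holds with $Z$ in place of $R_n$. Anderson's inequality gives

$$P\big[\max_j|Z(t_j)|\le\alpha\big]\ge P\big[\max_j|W^0(t_j)|\le\alpha\big].$$

Let the finite set $\{t_j\}$ increase to a dense subset of $[0,1]$. Both processes have continuous paths, so the result follows. ∎
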